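\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof: }}{\par\noindent\textbf{Q.E.D.}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Algebraic Classification of the Orders of Multivariate ARMA Systems and Geometry of Their Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
All the ARMA orders $(p,q)$ of a stable $m$-variate system can be read from its profile, a family of shifted Kronecker indices. Three combinatorial conditions are shown to be necessary and sufficient for a family of integers to be a profile. This gives, for every $m$, a finite test for a set of pairs to be the set of minimal orders of a system, and a closed answer for $m=2$. The systems with a common profile form an analytic manifold, whose dimension is computed. For $m\geq2$ and $p,q\geq1$, the ARMA$(p,q)$-irreducible class is shown not to be a topological manifold in any topology for which the system depends continuously on its ARMA coefficients: none of its non-identified systems has a Euclidean neighbourhood.

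\medskip\noindent MSC-class: 93B25; 93B27; 93B30; 62M10
\end{abstract}

\section{Introduction}

The modelling of a scalar time series by the method of Box and Jenkins \cite{BJ} starts from two integers, the least autoregressive order $p$ and the least moving-average order $q$. For a series with $m\geq2$ components this starting point is lost. Hannan \cite{HA} found the condition under which given orders determine the coefficients. Tiao and Tsay \cite{TT} discussed exchangeable models, which describe one series with different orders. Pestano-Gabino and Gonz\'alez-Concepci\'on \cite{PG} gave rank tables from which the pairs of minimal orders of a given system can be read. A recent survey is \cite{DM}.

De Farias Neto \cite{FN} proved three theorems on this subject. The first says that some systems have two irreducible models with different orders. He was thus led to the ARMA$(p,p)$-irreducible class, made up of the systems whose largest Kronecker index is $p$. His second theorem says that the generic part of this class is a manifold of dimension $2pm^2$ (see \cite{CK,DE,HD} for the geometry of generic classes). The third says that the whole class is not a differentiable manifold. All three are strengthened here.

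The first question is which collections of minimal orders can occur. It is answered by classifying a finer invariant, the profile, which records the number of independent scalar components, in the sense of \cite{TT}, of every order (Theorem \ref{T1}). It follows that every finite nonempty set of pairwise incomparable pairs occurs in some dimension, that the dimension limits the distance between consecutive minimal pairs, and that the bivariate sets are described by two explicit conditions.

Next, the systems of any one profile, generic or not, are shown to form an analytic manifold of known dimension (Theorem \ref{T2}). Each ARMA class is a finite disjoint union of these manifolds.

Finally, the proof in \cite{FN} that the class is not differentiable rests on the size of the span of the tangent vectors in Hilbert space. It leaves open the possibility of merely continuous charts, such as a one-sided cone has at its vertex, or of charts for another topology. Theorem \ref{T3} excludes both, for all $m\geq2$ and $p,q\geq1$ and at every non-identified system. The only assumption on the topology is that the system be a continuous function of its coefficients.

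The closest precedents of Theorem \ref{T1} known to me belong to the parametric geometry of numbers. Roy and Waldschmidt \cite{RW} classified exactly the successive minima of a polynomial lattice when one direction is dilated. The convexity condition (P3) below is that of the templates of Das, Fishman, Simmons and Urba\'nski \cite{DF}, who treat real lattices, up to bounded error, with a fixed number of dilated directions. Here that number varies from $0$ to $m$, and the realization has to be exact, rational and stable. The decomposition by successive changes of basis is inspired by the galleries of \cite{GL}. Inverse problems for unshifted minimal indices are solved in \cite{BD}.

\section{Definitions}

The letter $z$ denotes the lag operator, written $z^{-1}$ in \cite{FN}. Vectors are rows, and $\deg0=-\infty$.

A \emph{system} is a real rational $m\times m$ matrix $H(z)$ with $H(0)=I$ and without poles in $|z|\leq1$. It is \emph{invertible} if $\det H$ has no zeros there. Systems are points of the Hilbert space $\cH$ of matrix power series with square-summable coefficients.

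An \emph{ARMA$(p,q)$ model} is a pair $\theta=(A,B)$,
\[
A(z)=I+A_1z+\dots+A_pz^p,\qquad B(z)=I+B_1z+\dots+B_qz^q,
\]
with $\det A(z)\neq0$ for $|z|\leq1$. The last coefficients may vanish. The models form an open semialgebraic set $\Theta\subset\R^d$, where $d=m^2(p+q)$. The map $\pi(A,B)=A^{-1}B$ is analytic from $\Theta$ to $\cH$, because inversion is analytic in the algebra of absolutely summable series. Its image is denoted by $V_{p,q}$, which is taken to be empty if $p$ or $q$ is negative. A system of $V_{p,q}$ is \emph{identified} if it has only one ARMA$(p,q)$ model.

Let $\cO(H)=\{(p,q):H\in V_{p,q}\}$. The minimal elements of this set for the componentwise order are the \emph{minimal pairs} of $H$.

The scalar difference equations satisfied by $H$ form the $\R[z]$-module
\[
M(H)=\{(a,b)\in\R[z]^m\times\R[z]^m: aH=b\}.
\]
For $t\in\Z$, the \emph{$t$-degree} of $(a,b)$ is $\deg_t(a,b)=\max(\deg a+t,\deg b)$. If it equals $\mu$, the \emph{leading vector} of $(a,b)$ consists of the coefficient of $z^{\mu-t}$ in $a$ and that of $z^\mu$ in $b$. A matrix is \emph{$t$-reduced} if the leading vectors of its rows are linearly independent.

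Two classical facts will be used (\cite{FO} and \cite[Ch.~6]{KT}; the shift $t$ is obtained by multiplying columns by powers of $z$).

1) The module $M(H)$ is free of rank $m$. A list of $m$ of its elements is a basis exactly when the matrix $[A,B]$ they form is \emph{left coprime}, that is, has rank $m$ at every complex $z$.

2) For each $t$ there is a $t$-reduced basis $g_1,\dots,g_m$, and for all polynomials $x_i$,
\begin{equation}\label{pred}
\deg_t\sum_i x_ig_i=\max_i\,(\deg x_i+\deg_tg_i).
\end{equation}

Let $\lambda_1(t)\leq\dots\leq\lambda_m(t)$ be the $t$-degrees of such a basis. Let $r(p,q)$ be the dimension of the real space of all $(a,b)\in M(H)$ with $\deg a\leq p$ and $\deg b\leq q$. By (\ref{pred}),
\begin{equation}\label{count}
r(p,q)=\sum_{i=1}^m\max\{0,\;q+1-\lambda_i(q-p)\}.
\end{equation}
In particular, the $\lambda_i(t)$ do not depend on the basis.

\begin{definition}
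The map $\lambda=(\lambda_1,\dots,\lambda_m):\Z\to\Z^m$ is the profile of $H$.
\end{definition}

The numbers $\lambda_i(0)$ are the Kronecker indices in increasing order, and their sum is the McMillan degree. The profile is equivalent to the table of differences $r(p,q)-r(p-1,q-1)$, which count the independent scalar components of order at most $(p,q)$. The following lemma puts known facts \cite{HA,TT} in this language.

\begin{lemma}\label{L1}
(a) $(p,q)\in\cO(H)$ if and only if $\lambda_m(q-p)\leq q$.

(b) A system of $V_{p,q}$ is identified if and only if $r(p-1,q-1)=0$. If it is not identified, it has a model with $\rank[A_p,B_q]<m$.
\end{lemma}

\begin{proof}
Put $t=q-p$. The rows of a model are $m$ independent elements of $M(H)$ of $t$-degree at most $q$, so (\ref{pred}) gives $\lambda_m(t)\leq q$. Conversely, suppose this inequality holds and let $[A,B]=A[I,H]$ be a $t$-reduced basis. By coprimeness, $A(z)$ is nonsingular for $|z|\leq1$. Thus $A(0)^{-1}[A,B]$ is an ARMA$(p,q)$ model.

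Each row of the difference of two models of $H$ has the form $z(a,b)$, with $(a,b)$ in the space counted by $r(p-1,q-1)$. Conversely, a small multiple of such a row can be added to a row of any model. Lastly, if $r(p-1,q-1)>0$, then $\lambda_1(t)<q$. The first row of the reduced basis then has $\deg a<p$ and $\deg b<q$, and the model built above has $\rank[A_p,B_q]<m$.
\end{proof}

\section{Which orders can a system have}

\begin{theorem}\label{T1}
A map $\lambda:\Z\to\Z^m$ is the profile of a system if and only if, for every $t$:

(P1) $\max(0,t)\leq\lambda_1(t)\leq\dots\leq\lambda_m(t)$;

(P2) $\lambda_i(t+1)-\lambda_i(t)\in\{0,1\}$ for every $i$;

(P3) if $j=m$ or $\lambda_j(t)<\lambda_{j+1}(t)$, then the sum $\Lambda_j=\lambda_1+\dots+\lambda_j$ satisfies $2\Lambda_j(t)\leq\Lambda_j(t-1)+\Lambda_j(t+1)$.

\noindent The system can always be chosen invertible.
\end{theorem}

Some notation is needed for the proof. Let $\lambda$ satisfy (P1) and (P2). Let $F_t$ be the set of \emph{flat} indices, for which $\lambda_i(t+1)=\lambda_i(t)$, and let $R_t$ be the complementary set of \emph{rising} indices. Condition (P3) says that, for all integers $t$ and $n$,
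\begin{equation}\label{hall}
\#\{i\in F_t:\lambda_i(t)\leq n\}\;\leq\;\#\{i\in F_{t-1}:\lambda_i(t)\leq n\}.
\end{equation}
In particular, it makes $\#R_t$ nondecreasing. For a matrix $P$, the notation $P[J]$ will mean its rows with indices in $J$, and $P[J,J']$ the submatrix with rows $J$ and columns $J'$.

Call an $m\times2m$ polynomial matrix $G$ \emph{$t$-bounded} if its rows $(a_i,b_i)$ satisfy
\begin{equation}\label{bound}
\deg a_i\leq\lambda_i(t+1)-t-1,\qquad\deg b_i\leq\lambda_i(t).
\end{equation}
By (P2), this means that row $i$ has $s$-degree at most $\lambda_i(s)$ for both $s=t$ and $s=t+1$. For these two values of $s$, let $\alpha_s(G)$ be the matrix whose $i$-th row is the coefficient of $z^{\lambda_i(s)-s}$ in $a_i$. Let $\beta_s(G)$ be the matrix whose $i$-th row is the coefficient of $z^{\lambda_i(s)}$ in $b_i$. From (\ref{bound}),
\begin{equation}\label{blocks}
\begin{aligned}
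\alpha_t(G)[F_t]&=0,&\qquad\alpha_{t+1}(G)[R_t]&=\alpha_t(G)[R_t],\\
\beta_{t+1}(G)[R_t]&=0,&\beta_{t+1}(G)[F_t]&=\beta_t(G)[F_t].
\end{aligned}
\end{equation}
Call $G$ \emph{$t$-adapted} if it is $s$-reduced with row degrees $\lambda(s)$ for $s=t$ and $s=t+1$. By (\ref{blocks}), both matrices $[\alpha_s(G),\beta_s(G)]$ are block triangular. Hence a $t$-bounded $G$ is $t$-adapted if and only if
\begin{equation}\label{adapt}
\alpha_t(G)[R_t]\ \text{ and }\ \beta_t(G)[F_t]\ \text{ both have full row rank.}
\end{equation}

Let $\cA_t$ be the algebra of $m\times m$ polynomial matrices $U$ with $\deg U_{ij}\leq\lambda_i(t)-\lambda_j(t)$. Let $\bar U_{ij}$ be the coefficient of $z^{\lambda_i(t)-\lambda_j(t)}$ in $U_{ij}$. Conjugation by $\diag(z^{\lambda_i(t)})$ turns $U$ into a polynomial in $1/z$ with constant term $\bar U$. Hence $U\mapsto\bar U$ is multiplicative and $\det U=\det\bar U$. The nonsingular elements of $\cA_t$ therefore form a group $\cG_t$ of unimodular matrices. Left multiplication by $U\in\cA_t$ preserves row degree bounds of the form $\lambda_i(t)+c$, with $c$ independent of $i$, and it multiplies $\alpha_t$ and $\beta_t$ by $\bar U$.

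\medskip
\begin{proof}
\emph{Necessity.} Let $\lambda$ be the profile of $H$. Since $H$ is nonsingular, a nonzero element of $M(H)$ has $a\neq0$ and $b\neq0$. This gives (P1).

Take a $t$-reduced basis $g_1,\dots,g_m$, ordered by degree, with leading vectors $(x_i,y_i)$. For $i=1,\dots,m$ in turn, if $x_i=\sum_{j<i}c_jx_j$, subtract $\sum_{j<i}c_jz^{\lambda_i(t)-\lambda_j(t)}g_j$ from $g_i$. The basis stays $t$-reduced, and now the nonzero $x_i$ are independent. Among rows of equal degree, put first those with $x_i=0$.

A row with $x_i\neq0$ has $(t+1)$-degree $\lambda_i(t)+1$ and new leading vector $(x_i,0)$. A row with $x_i=0$ has $(t+1)$-degree $\lambda_i(t)$ and new leading vector $(*,y_i)$, and these $y_i$ are independent. So the basis is also $(t+1)$-reduced, and it is still ordered by degree. This proves (P2), and shows that $M(H)$ has a $t$-adapted basis $G_t$ for each $t$.

Both $G_{t-1}$ and $G_t$ are $t$-reduced bases, so (\ref{pred}) gives $G_t=U_tG_{t-1}$ with $U_t\in\cG_t$. By (\ref{blocks}),
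\begin{align}
\beta_t(G_t)[F_t]&=\bar U_t[F_t,F_{t-1}]\;\beta_{t-1}(G_{t-1})[F_{t-1}],\label{fwd}\\
\alpha_{t-1}(G_{t-1})[R_{t-1}]&=(\bar U_t^{-1})[R_{t-1},R_t]\;\alpha_t(G_t)[R_t].\label{bwd}
\end{align}
These identities hold whenever $G_t=U_tG_{t-1}$, with $U_t\in\cG_t$, $G_t$ $t$-bounded and $G_{t-1}$ $(t-1)$-bounded. By (\ref{adapt}) and (\ref{fwd}), the rows of $\bar U_t[F_t,F_{t-1}]$ are independent. Those with $\lambda_i(t)\leq n$ are supported on the columns with $\lambda_j(t)\leq n$. This gives (\ref{hall}).

\medskip\noindent\emph{Sufficiency.} Let $\lambda$ satisfy (P1)--(P3). The integers $\lambda_i(t)$ and $\lambda_i(t)-t$ are nonnegative, the first nondecreasing and the second nonincreasing in $t$. So there are $t_0<t_1$ such that all indices are flat for $t\leq t_0$ and all are rising for $t\geq t_1$. Put
\begin{equation}\label{ends}
\nu_i=\lambda_i(t_0)\geq0,\qquad\kappa_i=\lambda_i(t_1)-t_1\geq0 .
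\end{equation}

A \emph{chain} is a list $\xi=(A,U_{t_1},\dots,U_{t_0+1},B)$ of $m\times m$ polynomial matrices such that $U_t\in\cG_t$, the $i$-th rows of $A$ and $B$ have degrees at most $\kappa_i$ and $\nu_i$, and
\[
A(0)=U(0)B(0),\qquad\text{where }U=U_{t_1}\cdots U_{t_0+1}.
\]
A chain defines matrices $G_{t_0},\dots,G_{t_1}$ by
\[
G_{t_1}=[A,UB],\qquad G_{t-1}=U_t^{-1}G_t .
\]
Each $G_t$ is $t$-bounded. Indeed, its right half is $U_t\cdots U_{t_0+1}B$, and the bound on it follows by increasing induction from $\lambda_i(t-1)\leq\lambda_i(t)$. The bound on the left half follows by decreasing induction from $\lambda_i(t+1)-t-1\leq\lambda_i(t)-t$.

Call the chain \emph{good} if every $G_t$ is $t$-adapted, $G_{t_1}$ is left coprime, and $\det A\neq0$ on $|z|\leq1$. In that case
\begin{equation}\label{factor}
\psi(\xi)=A^{-1}U_{t_1}\cdots U_{t_0+1}B
\end{equation}
is a system, and every $G_t$ is a basis of its module. So its profile agrees with $\lambda$ for $t_0\leq t\leq t_1$. It also agrees elsewhere: $\beta_{t_0}(G_{t_0})$ and $\alpha_{t_1}(G_{t_1})$ are nonsingular, so $G_{t_0}$ is $t$-reduced with degrees $\nu_i$ for $t<t_0$, and $G_{t_1}$ is $t$-reduced with degrees $\kappa_i+t$ for $t>t_1$.

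It remains to exhibit a good chain. Fix $t$, and let $f$ send the $k$-th smallest element of $F_t$ to the $k$-th smallest element of $F_{t-1}$. By (\ref{hall}), this injection is well defined and $\lambda_{f(i)}(t)\leq\lambda_i(t)$. With $E_{ij}$ the matrix units, put
\[
U_t=\varepsilon I+\sum_{i\in F_t}z^{\lambda_i(t)-\lambda_{f(i)}(t)}E_{i,f(i)} .
\]
For small $\varepsilon>0$, the matrix $\bar U_t$ is nonsingular and $\bar U_t[F_t,F_{t-1}]$ has full row rank. The last property says that $x\bar U_t=y$ has no nonzero solution with $x$ supported on $F_t$ and $y$ supported on $R_{t-1}$. Read as a statement about $x=y\bar U_t^{-1}$, it says that $(\bar U_t^{-1})[R_{t-1},R_t]$ has full row rank too. Take
\[
A=\diag\big((1-z/2)^{\kappa_i}\big),\qquad B=\diag\big((1-z/3)^{\nu_i}\big)\,U(0)^{-1}.
\]
Then $\beta_{t_0}(G_{t_0})$ and $\alpha_{t_1}(G_{t_1})$ are nonsingular. Increasing induction with (\ref{fwd}) and decreasing induction with (\ref{bwd}) give (\ref{adapt}) for all $t_0\leq t\leq t_1$. Finally, $\det A$ can vanish only at $2$ and $\det UB$ only at $3$. So the chain is good and $\psi(\xi)$ is invertible.
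\end{proof}

\begin{remark}\label{finite}
Let $n=\sum_i\lambda_i(0)$. Since $\#R_t$ is nondecreasing, (P1) allows the choice $t_0=-n-1$, $t_1=n$. Thus there are finitely many profiles of each McMillan degree. On $V_{p,q}$ one has $n\leq m\max(p,q)$, by Lemma \ref{L1}.
\end{remark}

Call \emph{staircase} a list $(p_1,q_1),\dots,(p_k,q_k)$ of pairs of nonnegative integers, with $k\geq1$, $p_1>\dots>p_k$ and $q_1<\dots<q_k$. The minimal pairs of any system form a staircase. The first theorem of \cite{FN} is concerned with the possibility $k\geq2$. All the possibilities can now be listed.

\begin{corollary}\label{C1}
(a) A staircase is the set of minimal pairs of an $m$-variate system if and only if the function
\begin{equation}\label{top}
\lambda_m(t)=\min_j\max(q_j,\,p_j+t)
\end{equation}
is the last component of a map satisfying (P1)--(P3). This is a finite test.

(b) In that case,
\begin{equation}\label{gap}
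\max(p_j-p_{j+1},\;q_{j+1}-q_j)\leq(m-1)\min(p_j,q_{j+1}),\qquad1\leq j<k.
\end{equation}

(c) For $m=2$, a staircase occurs if and only if it satisfies (\ref{gap}) and
\begin{equation}\label{sum}
p_j+q_j=\min_l\,(p_l+q_l),\qquad1<j<k.
\end{equation}

(d) Every staircase occurs for some $m$.
\end{corollary}

\begin{proof}
(a) This follows from Lemma \ref{L1}(a), Theorem \ref{T1} and Remark \ref{finite}.

(b) Put $a_j=p_j-p_{j+1}$, $b_j=q_{j+1}-q_j$, $\tau_j=q_j-p_j$ and $\omega_j=q_{j+1}-p_j$. The function (\ref{top}) is flat up to $\tau_1$. It rises for the $b_j$ steps from $\tau_j$ to $\omega_j$, is flat for the $a_j$ steps from $\omega_j$ to $\tau_{j+1}$, and rises after $\tau_k$. As $\#R_t$ is nondecreasing, $1\leq\#R_t\leq m-1$ for $\tau_1\leq t<\tau_k$.

In this range, the nonnegative function $g=\sum_i(\lambda_m-\lambda_i)$ gains at least $1$ when $\lambda_m$ rises and loses at least $1$ when $\lambda_m$ is flat. Hence $g(\omega_j)\geq\max(a_j,b_j)$. On the other hand, (P1) gives
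\[
g(\omega_j)\leq(m-1)\big(q_{j+1}-\max(0,\omega_j)\big)=(m-1)\min(p_j,q_{j+1}).
\]

(c) For $m=2$, exactly one index rises at each step between $\tau_1$ and $\tau_k$. So $g(\tau_j)-(p_j+q_j)$ does not depend on $j$. For $1<j<k$, the function $\lambda_1$ passes from rising to flat at $\tau_j$, and (P3) forces $g(\tau_j)=0$. This gives (\ref{sum}).

Conversely, assume (\ref{gap}) and (\ref{sum}), and define $\lambda_2$ by (\ref{top}). If $k=1$, take $\lambda_1=\lambda_2$. Otherwise put $g(\tau_j)=p_j+q_j-\min_l(p_l+q_l)$. Extend $g$ with slope $1$ on $[\tau_j,\omega_j]$, slope $-1$ on $[\omega_j,\tau_{j+1}]$ and slope $0$ outside $[\tau_1,\tau_k]$, and let $\lambda_1=\lambda_2-g$.

Then (P2) holds. So does (P3), since $\#R_t$ takes the values $0,1,2$ in this order and $\lambda_1$ fails to be convex only where $g=0$. For each $j<k$, one of $g(\tau_j)$ and $g(\tau_{j+1})$ is zero, so $g(\omega_j)=\max(a_j,b_j)$. The least values of $\lambda_1(t)$ and of $\lambda_1(t)-t$ are $q_2-g(\omega_1)$ and $p_{k-1}-g(\omega_{k-1})$. Both are nonnegative by (\ref{gap}), which proves (P1).

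(d) Let $1\leq P\leq Q$ and $m=1+\lceil Q/P\rceil$. Write $Q=e_1+\dots+e_{m-1}$ with $e_1=P$ and $1\leq e_i\leq P$, and let
\[
H=\Big(I-\sum_iz^{e_i}E_{i,i+1}\Big)^{-1}.
\]
Then $(P,0)$ and $(0,Q)$ belong to $\cO(H)$. The last column of $H$ starts with $z^Q$, and its other entries have degree at most $Q-P$. So, if a row $a$ has degree less than $P$ and a nonzero first entry, then $\deg aH\geq Q$. Applied to the first row of a model, this gives
\[
\cO(H)=\{(p,q):p\geq P\text{ or }q\geq Q\}.
\]
The case $P>Q$ follows by passing to $H^{-1}$, which exchanges the two orders.

Reduced bases of two systems combine into a reduced basis of their block diagonal sum. Hence the order set of the sum is the intersection of the two order sets. It suffices to take the sum of the systems just built, for $(P,Q)=(p_j,q_{j+1})$ and $j<k$, and of a scalar system with minimal pair $(p_k,q_1)$.
\end{proof}

The systems built in (d) show that (\ref{gap}) gives exactly the least dimension for the staircases $(P,0),(0,Q)$.

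\begin{example}
By (c), the staircase $(4,0),(2,2),(0,4)$ occurs for a bivariate series. The staircase $(4,0),(3,2),(0,4)$ does not, although its pairs are also incomparable.
\end{example}

\section{The ARMA$(p,q)$-irreducible class}

Besides $V_{p,q}$, consider the classes
\[
I_{p,q}=V_{p,q}\setminus V_{p-1,q-1},\qquad J_{p,q}=V_{p,q}\setminus(V_{p-1,q}\cup V_{p,q-1}).
\]
The first will be called the \emph{ARMA$(p,q)$-irreducible class}. It is given by $\lambda_m(q-p)=q$, so $I_{p,p}$ is the class of \cite{FN}. The second consists of the systems for which $(p,q)$ is a minimal pair.

\subsection{The manifolds of constant profile}

Let $S_\lambda$ be the set of systems with profile $\lambda$. By Lemma \ref{L1} and Remark \ref{finite}, each of the three classes is a finite disjoint union of sets $S_\lambda$. So is the set of systems with any prescribed staircase.

\begin{theorem}\label{T2}
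For every $\lambda$ satisfying (P1)--(P3), the set $S_\lambda$ is an embedded real analytic submanifold of $\cH$, of dimension
\begin{equation}\label{dim}
m\sum_i(\kappa_i+\nu_i)-\sum_{i,j}\max(0,\nu_i-\nu_j-1)+\sum_{t\in\Z}c_t .
\end{equation}
Here $\kappa_i$ and $\nu_i$ are given by (\ref{ends}), and $c_t$ is the number of pairs $(i,j)\in F_t\times R_t$ with $\lambda_j(t)\leq\lambda_i(t)$.
\end{theorem}

\begin{proof}
Take as coordinates of a chain all its coefficients except $A(0)$. Their number is
\[
K=m\sum_i(\kappa_i+\nu_i)+m^2+\sum_{t=t_0+1}^{t_1}\dim\cA_t .
\]
The set $T$ of good chains is open in $\R^K$. Only coprimeness needs comment. As $\alpha_{t_1}(G_{t_1})$ is nonsingular, the zeros of $\det A$ stay in a fixed compact disc under small perturbations, and having full rank on that disc is an open condition.

The map $\psi$ of (\ref{factor}) is analytic and sends $T$ into $S_\lambda$. For $H\in S_\lambda$, the fibre $\psi^{-1}(H)$ is homeomorphic to the set of lists $(G_{t_0},\dots,G_{t_1})$ in which $G_t$ is a $t$-adapted basis of $M(H)$. This set is nonempty by the proof of Theorem \ref{T1}.

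Local sections of $\psi$ come from the following observation. Let a family of linear equations in finitely many unknowns have coefficients analytic in $H$ near $H^\circ\in S\subset\cH$. Suppose it is solvable and of constant rank for $H\in S$ near $H^\circ$. Then any solution at $H^\circ$ extends to an analytic function on a neighbourhood of $H^\circ$ in $\cH$, which solves all the equations when $H\in S$. To see this, keep a maximal set of equations independent at $H^\circ$, freeze the free unknowns, and apply Cramer's rule.

Fix $\xi^\circ\in T$ and $H^\circ=\psi(\xi^\circ)$, and take $S=S_\lambda$. Apply the observation to the equations $a_iH=b_i$ under the bounds (\ref{bound}). Their rank is constant on $S_\lambda$ by (\ref{count}). The bases defined by $\xi^\circ$ thus extend to analytic functions $G_t(H)$, which are $t$-adapted near $H^\circ$. For $H\in S_\lambda$ they are bases of $M(H)$, because by (\ref{pred}) each is the product of a nonsingular element of $\cA_t$ and a reduced basis.

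Apply the observation again to the equations $G_t(H)=U_tG_{t-1}(H)$, which have a unique solution $U_t\in\cA_t$ for $H\in S_\lambda$. Together with the left half of $G_{t_1}(H)$ and the right half of $G_{t_0}(H)$, this gives an analytic map $\sigma:\cU\to T$, defined on an open neighbourhood of $H^\circ$ in $\cH$, with
\[
\sigma(H^\circ)=\xi^\circ,\qquad\psi\sigma=\mathrm{id}\ \text{ on }\cU\cap S_\lambda .
\]

Now $\rho=\sigma\psi$ is an idempotent analytic map of the open set $\psi^{-1}(\cU)$ into itself. The image of such a map is an analytic submanifold \cite{CA}. Indeed, place the origin at a fixed point and let $P$ be the derivative of $\rho$ there. Then $v=P\rho+(I-P)(\mathrm{id}-\rho)$ is a local chart with $v\rho=Pv$.

On this submanifold $\psi$ has the analytic left inverse $\sigma$, so it is an embedding, with image $\cU\cap S_\lambda$. Thus $S_\lambda$ is a submanifold. Moreover $\psi:T\to S_\lambda$ is a submersion, since it has a local section through every point.

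The group $\cG_t\cap\cG_{t+1}$ acts freely and transitively on the $t$-adapted bases of $M(H)$, and it is open in $\cA_t\cap\cA_{t+1}$. In passing from $\cA_t$ to this intersection, the degree bound on entry $(i,j)$ drops by one exactly when $(i,j)\in F_t\times R_t$. A coefficient is then lost exactly when $\lambda_j(t)\leq\lambda_i(t)$. So the fibres of $\psi$ have dimension $\sum_{t=t_0}^{t_1}(\dim\cA_t-c_t)$. Subtracting this from $K$ gives (\ref{dim}), because
\[
\dim\cA_{t_0}=\sum_{i,j}\max(0,\nu_i-\nu_j+1)=m^2+\sum_{i,j}\max(0,\nu_i-\nu_j-1).
\]
\end{proof}

\begin{example}
If $\lambda_i(t)=\max(q,p+t)$ for all $i$, then $\kappa_i=p$, $\nu_i=q$ and all $c_t$ vanish. The dimension is $m^2(p+q)$, in agreement with the second theorem of \cite{FN} when $p=q$.

For $m=2$ and the staircase $(n,0),(n-1,1),\dots,(0,n)$, the profile built in Corollary \ref{C1}(c) has $\kappa_i=\nu_i=0$, and $c_t=1$ for $-n\leq t<n$, with $c_t=0$ otherwise. It gives a manifold of dimension $2n$, all of whose systems have $n+1$ minimal pairs.
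\end{example}

\subsection{The points at which no chart exists}

The identified systems form a relatively open subset of $V_{p,q}\subset\cH$, on which the coefficients are analytic coordinates. This is classical (see \cite{DE,HD}). It also follows from the observation in the last proof, since the equations $AH=B$ in the unknown $\theta$ have full column rank at an identified system. All identified systems belong to $I_{p,q}$, and those of $J_{p,q}$ are singled out by the open conditions $A_p\neq0$, $B_q\neq0$. The next theorem treats all the remaining points.

\begin{theorem}\label{T3}
Let $m\geq2$ and $p,q\geq1$, and let $X$ be one of $V_{p,q}$, $I_{p,q}$, $J_{p,q}$. Give $X$ any topology for which $\pi:\pi^{-1}(X)\to X$ is continuous. Then no non-identified system of $X$ has an open neighbourhood homeomorphic to an open subset of a Euclidean space or closed half-space.

Consequently, $X$ is not a topological manifold, with or without boundary. In the topology of $\cH$, its locally Euclidean points are exactly its identified systems.
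\end{theorem}

Homology will be taken with coefficients in $\Z/2$. Besides invariance of domain, the proof uses three standard results.

1) A semialgebraic equivalence relation has a semialgebraic set of representatives \cite[Ch.~6]{VD}.

2) A separable metric space which is a countable union of closed sets of covering dimension at most $e$ has dimension at most $e$ \cite[Ch.~III]{HW}.

3) If $\Sigma$ is closed in a $d$-manifold $N$, then $H_j(N,N\setminus\Sigma)$ is isomorphic to the compactly supported \v{C}ech group $\check H^{d-j}_c(\Sigma)$ \cite[VIII.7]{DO}. In particular, it vanishes if $\dim\Sigma<d-j$.

\medskip
\begin{proof}
The idea is that the non-identified models are linked by a sphere of dimension $m-1$, while the non-identified systems form a set too small to be linked by such a sphere in a manifold.

Let $Z\subset\Theta$ be the set of models of non-identified systems. By Lemma \ref{L1}, it is the set where the linear map $(a,b)\mapsto a\,\mathrm{adj}(A)B-(\det A)\,b$, on rows with $\deg a<p$ and $\deg b<q$, is not injective. So $Z$ is closed in $\Theta$. Put
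\[
\Delta=\{\theta\in\Theta:A_p=0\text{ or }B_q=0\},\qquad\Theta_0=\Theta\setminus(Z\cup\Delta).
\]
The set $\Theta_0$ is open, each of its points is a whole fibre of $\pi$, and $\pi(\Theta_0)\subset J_{p,q}\subset X$.

Suppose that a non-identified $H\in X$ has an open neighbourhood $N$ which is, up to homeomorphism, open in $\R^k$ or in a closed half-space of $\R^k$. Write $\pi^{-1}(N)=Q\cap\pi^{-1}(X)$ with $Q$ open in $\Theta$, and put $\Omega=Q\cap\Theta_0$.

\medskip\noindent\emph{Step 1: there is an $m$-disc $D\subset\pi^{-1}(N)$ whose boundary lies in $\Omega$ and is not homologous to zero in $\Omega$.}

Put $\hat A(s)=s^pA(1/s)$ and $\hat B(s)=s^qB(1/s)$, and let
\[
W=\{(\theta,s,[u])\in\R^d\times\R\times\R P^{m-1}:u\hat A(s)=u\hat B(s)=0\}.
\]
The $2m$ equations are independent, as is seen by varying $A_p$ and $B_q$. So $W$ is a smooth manifold without boundary, of dimension $d-m$. The projection $f:W\to\R^d$ is proper, since $s$ is a root of the monic polynomial $\det\hat A$. If $(\theta,s,[u])\in W$ and $\theta\in\Theta$, then $u[A,B]=(1-sz)(a,b)$ with $\deg a<p$ and $\deg b<q$, so $\theta\in Z$. Hence $f(W)$ does not meet $\Omega$.

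By Lemma \ref{L1}, there is a unit vector $u$ such that $H$ has a model in the linear space $L=\{\theta\in\R^d:uA_p=uB_q=0\}$. Thus $Q\cap L\neq\emptyset$. On $L$, consider the condition that the polynomials $s^{-1}\det\hat A$ and $s^{-1}\det\hat B$ have no common root and do not vanish at $0$. It is the nonvanishing of a polynomial function of $\theta$, and it holds for
\[
\hat A=(s-1)^{p-1}\big((s-1)I+u^Tu\big),\qquad\hat B=(s-2)^{q-1}\big((s-2)I+2u^Tu\big).
\]
So it holds at some $\theta^*\in Q\cap L$.

For $\theta$ in a small ball $Q'\subset Q$ around $\theta^*$, the only possible common root of $\det\hat A$ and $\det\hat B$ is the simple real root $s(\theta)$ of $\det\hat A$ close to $0$. The left kernel of $\hat A(s(\theta))$ is spanned by a smooth vector $u(\theta)$ with $u(\theta^*)=u$. The map $h(\theta)=u(\theta)\hat B(s(\theta))$ is a submersion $Q'\to\R^m$, and $f$ maps $f^{-1}(Q')$ diffeomorphically onto $h^{-1}(0)$.

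For $w\in\R^m$, let $\theta_w$ be obtained from $\theta^*$ by adding $u^Tw$ to $B_q$. Let $D=\{\theta_w:|w|\leq\varepsilon\}\subset Q'$, with $\varepsilon$ small. As $h(\theta_w)=w$, the map $f$ meets $D$ exactly once, and transversally.

Every $\theta_w\in D$ is left coprime, because the only possible common root is $s=0$. So any other model of the same system is a polynomial left multiple of it. Also, for small $\varepsilon$,
\[
\deg\det A\geq mp-1>m(p-1),\qquad\deg\det B\geq mq-1>m(q-1)
\]
on $D$. Hence $\pi(D)\subset J_{p,q}$, which gives $D\subset\pi^{-1}(N)$ and $D\cap\Delta=\emptyset$. For $w\neq0$, the matrix $[A_p,B_q]$ has rank $m$. Then $\theta_w$ is a $(q-p)$-reduced basis with all degrees equal to $q$, and its system is identified by (\ref{count}) and Lemma \ref{L1}. Thus $\partial D\subset\Omega$.

If $\partial D$ bounded a singular chain $\gamma$ in $\Omega$, then $D+\gamma$ would be an $m$-cycle of $\R^d$ whose intersection number with $f$ is $1$ modulo $2$. This number depends only on the homology class, because $f$ is proper and $W$ has no boundary. Since $H_m(\R^d)=0$, there is no such $\gamma$.

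\medskip\noindent\emph{Step 2: the set $\Sigma=N\setminus\pi(\Omega)$ has dimension at most $d-m-1$.}

By Lemma \ref{L1}, each system of $X\setminus\pi(\Theta_0)$ has a model in
\[
\Delta\cup\{\theta\in\Theta:\rank[A_p,B_q]<m\}.
\]
These two sets have codimensions at least $m^2$ and $m+1$, and $m^2\geq m+1$. The relation $\pi(\theta)=\pi(\theta')$ is given by polynomial equations, and $\pi^{-1}(X)$ is semialgebraic by the Tarski--Seidenberg theorem. So there is a semialgebraic set $C$, of dimension at most $d-m-1$, which $\pi$ maps bijectively onto $X\setminus\pi(\Theta_0)$.

Then $\Sigma=\pi(C\cap Q)$. Since $C$ is a finite union of cells, $C\cap Q$ is a countable union of compact sets of dimension at most $d-m-1$. On each of them $\pi$ is a continuous injection into the metrizable space $N$, hence an embedding. Result 2) proves the claim.

\medskip\noindent\emph{Step 3: the contradiction.}

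The nonempty open set $\Omega\subset\R^d$ is mapped injectively into $N$, so $k\geq d$. Also $N=\pi(\Omega)\cup\Sigma$ is a countable union of compact sets of dimension at most $d$, so $k=d$. By invariance of domain, $\pi$ is a homeomorphism of $\Omega$ onto an open subset of $\R^d$. Therefore $\Sigma$ is closed in $N$ and contains the manifold boundary of $N$. That boundary is empty, since otherwise it would have dimension $d-1$, against Step 2.

By result 3), $H_m(N,N\setminus\Sigma)=0$, so the map $H_{m-1}(N\setminus\Sigma)\to H_{m-1}(N)$ is injective. The cycle $\pi(\partial D)$ bounds $\pi(D)$ in $N$, and so it also bounds in $N\setminus\Sigma=\pi(\Omega)$. Thus $\partial D$ bounds in $\Omega$, contrary to Step 1.

\medskip
Finally, $X$ does contain a non-identified system. The system
\[
\diag\big((1-z/3)^q(1-z/2)^{-p},1,\dots,1\big)
\]
has $(p,q)$ as its only minimal pair, and its module contains a nonzero constant row, so that $r(p-1,q-1)>0$.
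\end{proof}

\begin{remark}
If $m=1$ or $pq=0$, every system of $I_{p,q}$ is identified, by Lemma \ref{L1}. Hence $I_{p,q}$ admits a manifold topology making $\pi$ continuous if and only if $m=1$ or $pq=0$.
\end{remark}

\begin{remark}
Theorems \ref{T2} and \ref{T3} remain true, with the same proofs, when only invertible systems are admitted. The sets $T$ and $\Theta$ are then replaced by open semialgebraic subsets which are unions of fibres.
\end{remark}

\section{Conclusions}

For a vector series, the profile takes the place that the pair $(p,q)$ has in the scalar case. It is an invariant of the system, it determines all the admissible orders, and its possible values are exactly those allowed by (P1)--(P3). For two components, the resulting description of the minimal pairs is in closed form. For three or more it is a finite combinatorial test, and the inequalities (\ref{gap}) have only been shown to be necessary.

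When $m\geq2$ and $p,q\geq1$, an overlapping parametrization of the irreducible class by open Euclidean domains cannot be recovered by giving up differentiability or by changing the topology, as long as the system remains a continuous function of its ARMA coefficients. The class does split into finitely many analytic manifolds of constant profile, each covered by the factorization (\ref{factor}). Since they are submanifolds of $\cH$, the contour integral of \cite{FN} gives a Riemannian metric tensor on each of them.

\end{document}
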